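# Asynchronous Preference Reconstruction without a Density Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recommendation in the billboard model. Each of $n$ players has an unknown binary grade for each of $m$ objects. In one atomic step a player probes an object, learns its grade, and posts it. An adversary decides who moves next. The known asynchronous reconstruction algorithms need a schedule fixed in advance, and their cost grows as the share of steps given to like-minded players shrinks. We remove both restrictions. Let $N=m+n$. Under any adaptive schedule, and with any fixed set of dishonest players, our first algorithm ensures with high probability that the honest players of each taste take $O(N\log N)$ steps with an incorrect output. For $m=n$ this is optimal among algorithms with polynomially small failure probability. Our second algorithm handles tastes within an arbitrary, unknown distance $D$ of each other: with high probability, such players take $O(\varepsilon^{-5}N\log^4N)$ steps with more than $(1+\varepsilon)D$ errors. Only steps are counted; both algorithms use exponential local computation.

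## 1 Introduction

A user of a recommendation system hopes to learn what she likes without trying everything herself. Other users' reports can help, but she does not know who shares her taste or who is lying. Nor can she count on others to be present: users arrive, work at their own pace, and leave.

The billboard model captures this situation. There are $n$ players and $m$ objects. A player pays one unit to probe an object, and the results are posted on a billboard that anyone can read for free. The task is to reconstruct the players' preference vectors.

**Existing work.** In the synchronous model with $m=n$, a taste shared by $\alpha n$ players can be reconstructed with $O(\alpha^{-1}\log n)$ probes per player [5]. Approximate versions were studied in [1,11,13]. Awerbuch, Nisgav and Patt-Shamir [6] gave the first asynchronous reconstruction algorithms, and as far as we know their bounds have not been improved. Their results have three limitations.

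- *Density.* A taste must receive an $\alpha$ fraction of the steps. For $m=n$, exact reconstruction then takes $O(\alpha^{-1}\log(2/\alpha)\,n\log^2n)$ work by the players of that taste. This is near-linear only if $1/\alpha$ is polylogarithmic.
- *Obliviousness.* The schedule cannot react to the players' coin tosses.
- *Small, known distance.* The approximate algorithm is given a bound $D=O(\log n)$ on the distance between similar players, and makes up to $6D$ errors. Its work bound, stated without proof, is $O(\alpha^{-2}\log(2/\alpha)D^{5/2}n\log^3n)$.

Two later lines of work are related. Augustine et al. study the case in which all honest players want the same vector. They obtain near-optimal synchronous protocols [3], and show that with asynchronous message passing and a dishonest majority, terminating protocols need $\Omega(m)$ queries by some honest player [4]. Like [6], we only require outputs to stabilize. Christiano [9] bounds the prediction regret of every set of honest users under an arbitrary order of arrival. His bounds concern the queries presented to the users, whereas reconstruction also requires finding the few objects on which a prediction is wrong.

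**Our contribution.** We remove all three limitations. A player who is never scheduled cannot learn anything, so, as in [6, Lemma 7], we count the steps that players take while their outputs are wrong. Both theorems hold for every adaptive schedule of atomic steps and every fixed set of dishonest players. Put $N=m+n$.

**Theorem 1.** *There is an algorithm under which, with probability at least $1-1/N$, the honest players of each taste take a total of $O(N\log N)$ steps with an incorrect output. A correct output never changes. For $m=n$, every algorithm with failure probability $n^{-\Omega(1)}$ needs a bound of $\Omega(n\log n)$.*

For $m=n$ and a taste shared by $\alpha n$ players, this is $O(\alpha^{-1}\log n)$ steps per player on average, matching the synchronous bound of [5].

**Theorem 2.** *For every $0<\varepsilon\le1$ there is an algorithm under which the following holds with probability at least $1-1/N$. No honest player's number of errors ever increases. For every $D$, every set of honest players with pairwise distances at most $D$ takes a total of $O(\varepsilon^{-5}N\log^4N)$ steps with more than $(1+\varepsilon)D$ errors.*

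The algorithms know only $m$, $n$ and $\varepsilon$. In two respects they do not dominate those of [6]. First, they maintain exponentially many weights, and we leave polynomial-time versions open. Second, when $\alpha$ and $D$ are constants, the bound stated in [6] for $6D$ errors has one logarithm fewer than Theorem 2.

**Organization.** Section 2 gives the model and two tools. Section 3 proves Theorem 1, and Section 4 proves Theorem 2.

## 2 Preliminaries

**Model.** Player $p$ has a preference vector $v(p)\in\{0,1\}^m$ and maintains an output $g(p)$, initially all zero in our algorithms. The preference vectors and the set of honest players are fixed in advance. Before each step, an adversary who knows the input and the entire past, including past coin tosses, selects a player. An honest player reads the billboard, tosses fresh coins, probes an object, posts a message and may update its output, all atomically. A dishonest player posts a message of the adversary's choice under its own name. A step may be *idle*, in which case no grade is learned or posted, but it still counts as work.

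**Comments.** In both algorithms, only the first $m$ steps of each player are *regular*. Later posts are ignored, as are ill-formed ones. An honest player spends its next $m$ steps probing all objects, and then outputs $v(p)$. The steps counted in our theorems form a prefix of each player's steps, so including the non-regular steps at most doubles the count. We therefore analyze only regular steps, of which there are at most $mn\le N^2/4$. We assume $N\ge16$.

**Notation.** We write $u\triangle u'$ for the set of objects on which two vectors differ. Put $\mathrm{dist}(u,u')=|u\triangle u'|$ and $\mathrm{dist}_S(u,u')=|S\cap(u\triangle u')|$. For a function $\nu$ on objects, $\nu(S)=\sum_{j\in S}\nu(j)$. When a player draws an object from a function whose sum is less than 1, it idles with the remaining probability. Finally, $\mathbb E_t$ denotes expectation conditioned on everything before the coins of step $t$, including the choice of player.

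### 2.1 Building Block: Algorithm TRANSFER

A *market* is a finite set of *tickets*. A ticket $\tau$ has a weight $w(\tau)\ge0$ and a fixed *rate* $\beta(\tau)\in(0,\frac12]$. Its *stake* is $\beta(\tau)w(\tau)$. In each step some tickets are *live*. Each live ticket offers *advice* $\xi_\tau$, a nonnegative function on objects with sum at most 1. Let $A$ be the total live stake, and define the *pooled advice*
$$\mu(j)=\frac1A\sum_{\tau\text{ live}}\beta(\tau)w(\tau)\xi_\tau(j),$$
with $\mu=0$ if $A=0$. The following operation takes an object $j$ and a set $C$ of live tickets with total stake at least $A/2$.

> **TRANSFER$(j,C)$**
>
> (1) *Reward.* If $\mu(j)>0$, multiply the weight of each live $\tau$ by $1+\beta(\tau)\xi_\tau(j)/(2\mu(j))$.
>
> (2) *Charge.* Multiply the weight of each $\tau\in C$ by $1-\beta(\tau)$.

Dividing by the pooled advice is the importance weighting of bandit algorithms [2]. Weighting hypotheses by individual rates, with one copy for each rate, appears in [9].

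**Lemma 1.** *(a) TRANSFER does not increase the total weight. Any $k$ charges multiply the weight of $\tau$ by at least $e^{-2\beta(\tau)k}$.*

*(b) Suppose step $t$ makes at most one transfer, and $\tau$ is live with positive weight. Let $Z$ be its reward factor, with $Z=1$ if there is no reward. Let $\rho\ge0$ and $\nu\ge0$. If for each $j$ in a set $G$ a transfer at $j$ has probability at least $\rho(\nu(j)+\mu(j))$, then*
$$\mathbb E_t[1-1/Z]\ \ge\ \rho\sum_{j\in G}\min\{\nu(j),\ \beta(\tau)\xi_\tau(j)/2\}.$$

**Proof:** Rewards add at most $A/2$, and charges remove at least $A/2$. Also $1-\beta\ge e^{-2\beta}$ for $0\le\beta\le\frac12$. This proves (a).

For (b), note that $Z\ge1$ always. Fix $j\in G$ with $y=\beta(\tau)\xi_\tau(j)/2>0$, so that $\mu(j)>0$. A transfer at $j$ gives $1-1/Z=y/(\mu(j)+y)$, and
$$\frac{(\nu(j)+\mu(j))\,y}{\mu(j)+y}\ge\min\{\nu(j),y\}.$$
Summing over $j$ proves the claim. ∎

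### 2.2 Deviation Bounds for Adaptive Schedules

We use the standard exponential supermartingale argument in the following form.

**Lemma 2.** *Let $Z_t$ be positive random variables, bounded away from zero, with $Z_t$ determined by the end of step $t$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$\sum_t\mathbb E_t[1-1/Z_t]\le\sum_t\ln Z_t+x.$$

**Proof:** Put $a_t=\mathbb E_t[1-1/Z_t]$. Then $\mathbb E_t[e^{a_t}/Z_t]=e^{a_t}(1-a_t)\le1$. Hence $\prod_t e^{a_t}/Z_t$ has expectation at most 1, and Markov's inequality applies. ∎

For indicators $X_t$, write $X=\sum_tX_t$ and $\bar X=\sum_t\mathbb E_tX_t$. Taking $Z_t=e^{\pm X_t}$ shows that each of
$$\bar X\le2(X+x)\qquad\text{and}\qquad X\le2\bar X+x\tag{1}$$
holds with probability at least $1-e^{-x}$.

## 3 Exact Preference Reconstruction

We first explain the ideas. The algorithm is specified in Section 3.1 and analyzed in Section 3.2. Section 3.3 gives the lower bound.

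**The difficulty.** In [6], players perform jobs of many probes on parts of the object set, and popular results are combined. An adaptive adversary can suspend whoever starts a job on a chosen part. Popularity also says little when the other players get almost all the steps. We therefore need each single probe to make progress.

**Basic structure and main ideas.** The billboard defines a market whose tickets are candidate vectors. A player forecasts its grades by weighted majority [12], and a probe that refutes the forecast causes a transfer. A ticket refuted by a player takes no part in that player's later steps. Thus any player, however often it moves, can charge the true vector only once.

To find errors, a player follows either the pooled advice or the objection of a random player, much as in the search for one good object in [7]. We also keep adding weight near past forecasts, a device related to [8]. If a forecast has $d$ errors, the true vector receives weight $N^{-d}$, so its log-weight has only $O(d\log N)$ room to grow. We show that after an initial period, apart from one case treated separately, at least $d\ln N$ players of the right taste object to such a forecast. The log-weight then grows at rate $\Omega(d\log N/n)$. Each of the $O(\log m)$ scales of $d$ therefore lasts $O(n)$ steps.

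### 3.1 The Algorithm

Let $B=\{2^{-i}:1\le i\le\lceil\log_2 2n\rceil\}$. For each $u\in\{0,1\}^m$ and $\beta\in B$ there is a ticket $(u,\beta)$ with rate $\beta$ and initial weight $2^{-m}$.

> **Algorithm EXACT: one step of player $p$**
>
> (1) A ticket $(u,\beta)$ is live if $u$ agrees with all earlier posts of $p$. The *forecast* $h$ is the coordinatewise majority of the live tickets, weighted by stake, with ties resolved to 0.
>
> (2) The *objection* of a player is the object in its earliest post that disagrees with $h$, if there is one. Put
> $$\nu(j)=\frac1{2m}+\frac{\text{number of players whose objection is }j}{2n}.$$
> The advice of a live ticket $(u,\beta)$ is $\nu(j)/\nu(u\triangle h)$ for $j\in u\triangle h$, and 0 elsewhere. Let $\mu$ be the pooled advice.
>
> (3) Do one of the following, each with probability $1/3$, and post the probed object $j$ and its grade $b$.
> - (3a) Probe an object drawn from $\nu$.
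> - (3b) Probe an object drawn from $\mu$.
> - (3c) If $g(p)=h$, idle. Otherwise probe the first object of $g(p)\triangle h$, and set $g(p)\leftarrow h$ if $h$ is right on it.
>
> (4) If a grade $b\ne h_j$ was posted, run TRANSFER$(j,C)$, where $C$ is the set of live tickets with $u_j=h_j$.
>
> (5) *Seed.* For every set $Q$ of players and set $F$ of objects, form $u$ from $h$ by copying in the grades posted by $Q$, in order, and then flipping the coordinates in $F$. Add $N^{-|Q|-|F|}$ to $w(u,\beta)$ for every $\beta\in B$.

Line (3c) is the one-probe selection used in [6]. The set $C$ holds at least half the live stake by the definition of $h$. All lines except (3) are determined by the billboard. Every honest player replays them for all steps, including those of dishonest players, so the weights cannot be forged.

Seeding adds $|B|(1+1/N)^N\le e|B|$ weight per step. By Lemma 1(a), the total weight never exceeds
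$$|B|(1+emn)\le N^3.\tag{2}$$

### 3.2 Analysis

Fix a vector $v$, and let $P$ be the set of honest players with that preference vector. Let $W_0=\lceil144m\ln N\rceil$. The *opening* is the part of the execution up to the $W_0$th step of $P$. If it never ends, then $P$ takes only $O(m\log N)$ steps.

Call $Q\subseteq P$ *heavy* if its members take at least $W_0/2$ steps in the opening. For a set $E$ of objects, let $Q(E)$ consist of the members of $P$ that probe an object of $E$ in the opening.

**Lemma 3.** *With probability at least $1-2N^{-3}$, if the opening ends then:*

*(a) for every nonempty $E$, either $Q(E)$ is heavy or $|Q(E)|\ge|E|\ln N$;*

*(b) every heavy $Q$ has probed all but fewer than $|Q|$ objects.*

**Proof:** By line (3a), an honest step probes each object with conditional probability at least $1/(6m)$.

For (a), fix $E$ of size $k$. Let $X_t$ indicate an opening step in which a member of $P$ probes in $E$ for the first time, so that $X=|Q(E)|$. If $Q(E)$ is not heavy, at least $W_0/2$ opening steps are taken by members of $P$ that have not yet probed in $E$. Then $\bar X\ge12k\ln N$. By (1), except with probability $N^{-5k}$, this implies $X\ge k\ln N$.

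For (b), fix $Q\subseteq P$ and a set $F$ of objects with $|Q|=|F|=k$. Let $X_t$ indicate an opening step in which a member of $Q$ probes in $F$. If $Q$ is heavy, then again $\bar X\ge12k\ln N$, which implies $X>0$ except with probability $N^{-5k}$.

The failure probabilities sum to at most $\sum_{k\ge1}(N^k+N^{2k})N^{-5k}\le2N^{-3}$. ∎

Condition on an opening that satisfies Lemma 3. Call a later step of $P$ *wrong* if its forecast differs from $v$, and write $E=h\triangle v$ for its error set. The next lemma is the core of the analysis.

**Lemma 4.** *Let $1\le k\le n$ and $r\ge1$. Suppose some wrong steps are marked, each before its coins are tossed. Suppose that in every marked step $|Q(E)|\ge k$, and seeding adds at least $N^{-r}$ to each ticket of $v$. Then, with probability at least $1-N^{-4}$, there are $O(n+nr\ln N/k)$ marked steps.*

**Proof:** Choose $\beta\in B$ with $k/(4n)<\beta\le k/(2n)$. The ticket $\tau=(v,\beta)$ is live in every step of $P$.

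Consider a marked step. Each member of $Q(E)$ has an objection, and it lies in $E$ because that player's posts agree with $v$. Hence $\nu(E)\ge k/(2n)\ge\beta$, and so $\beta\xi_\tau(j)/2\le\nu(j)$ for all $j\in E$. A probe of any $j\in E$ causes a transfer, and $\xi_\tau(E)=1$. By Lemma 1(b) with $\rho=1/3$, the reward factor $Z_t$ of $\tau$ satisfies
$$\mathbb E_t[1-1/Z_t]\ge\beta/6.$$

Use this $Z_t$ in every marked step but the first, and put $Z_t=1$ elsewhere. After the first marked step, $w(\tau)\ge N^{-r}$. A player who charges $\tau$ has posted a grade that contradicts $v$, so $\tau$ is never again live for that player. Thus $\tau$ is charged at most $n$ times, and nothing else lowers its weight. By (2) and Lemma 1(a),
$$\sum_t\ln Z_t\le(r+3)\ln N+2\beta n.$$
If there are $s$ marked steps, Lemma 2 with $x=4\ln N$ gives $(s-1)\beta/6\le(r+7)\ln N+2\beta n$. The claim follows from $\beta>k/(4n)$. ∎

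**Lemma 5.** *With probability at least $1-N^{-3}$, there are $O(n\log N)$ wrong steps.*

**Proof:** For each power of two $d\le m$ with $d\ln N\le n$, mark the wrong steps with $d\le|E|<2d$ and $|Q(E)|\ge d\ln N$. Seeding with $Q=\emptyset$ and $F=E$ gives $v$ weight at least $N^{-2d}$. Lemma 4, with $k=d\ln N$ and $r=2d$, bounds the number of these steps by $O(n)$. All values of $d$ together contribute $O(n\log N)$ steps.

By Lemma 3(a), every remaining wrong step has a heavy $Q(E)$. Let $Q^*$ be a smallest heavy set and put $k=|Q^*|$. In all these steps $|Q(E)|\ge k$. By Lemma 3(b), copying the posts of $Q^*$ into any forecast leaves fewer than $k$ errors, so seeding gives $v$ weight at least $N^{-2k}$. Lemma 4 with $r=2k$ bounds the number of remaining steps by $O(n\log N)$.

We have applied Lemma 4 at most $N$ times, which gives the stated probability. ∎

It remains to pass from forecasts to outputs. Call a step of an honest player $p$ *unstable* if $g(p)\ne v(p)$ when it begins.

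**Theorem 3.** *Under Algorithm EXACT, a correct output of an honest player never changes. With probability at least $1-1/N$, for every $v$, the honest players with preference vector $v$ take $O(N\log N)$ unstable steps.*

**Proof:** If $g(p)=v(p)$, then $h$ is wrong on every object of $g(p)\triangle h$, so line (3c) keeps the output.

Fix $v$. Apart from the $W_0$ opening steps and the wrong steps, every unstable step of $P$ has $h=v\ne g(p)$. Such a step makes the output correct with conditional probability $1/3$, and this can happen at most $n$ times. By (1), there are at most $6(n+3\ln N)$ such steps, except with probability $N^{-3}$.

Together with Lemmas 3 and 5, this proves the bound for $v$ with failure probability at most $4N^{-3}$. A union bound over the at most $n$ tastes completes the proof. ∎

### 3.3 A Matching Lower Bound

**Theorem 4.** *Let $m\ge32$, let $1\le k\le n/8$ be an integer, and put $T=k\lfloor m/4\rfloor$. For every algorithm there is an input with only honest players on which, under the round-robin schedule, the players of one taste take at least $T/4$ unstable steps with probability at least $2^{-k-2}$.*

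**Proof:** Choose an object $j$ uniformly, and put each player in $P$ independently with probability $1/2$. Members of $P$ have the unit vector $e_j$, and the others have the zero vector.

Fix the algorithm's coins, and consider its first $T$ steps on the all-zero input. Call $j$ *quiet* if it is probed at most $k$ times in this run, and at most $T/4$ steps begin with the scheduled player's output equal to $e_j$. At most $m/4+4\le m/2$ objects are not quiet.

Let $j$ be quiet, and let $R$ be the set of players that probe it. They take at most $k(T/n+1)\le T/4$ steps. So at least $T/2$ steps are taken by players outside $R$ whose output is not $e_j$. With probability at least $2^{-k}$ we have $P\cap R=\emptyset$, and then the real run coincides with the all-zero run. Independently, by symmetry, $P$ takes at least half of the steps just identified with probability at least $1/2$. These steps are unstable. The overall probability is at least $2^{-k-2}$, and averaging yields a fixed input. ∎

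For $m=n$ and failure probability $n^{-\gamma}$, take $k=\lfloor\gamma\log_2n\rfloor-3$. Theorem 1 now follows from Theorems 3 and 4.

## 4 Approximate Preference Reconstruction

When tastes only resemble a common vector $c$, even a similar player sometimes contradicts $c$. We must let it charge $c$ more than once without giving dishonest players unlimited influence. Allowing $D$ charges would put a factor $D$ into the work bound.

Instead, we allow $O(\varepsilon^{-2}\log N)$ charges and cap the probability of probing any one object. Under a suitable cap, an honest player does not exhaust its allowance. The market's only job is now to lift the objects on which $c$ corrects the player's output up to the cap. Objects at the cap are sampled uniformly, and a second learner predicts their grades.

That learner uses sleeping experts [10] indexed by sets of players, an idea due to Christiano [9]. Its proposals are checked by a sampling test, as in the randomized selection of [1].

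### 4.1 Algorithm

Let $I=\lceil\log_2m\rceil+1$. The *scales* are $d=1,2,\dots,2^{I-1}$, and the *caps* $\lambda$ are their reciprocals. The smallest cap lies in $(1/(2m),1/m]$. Put $\eta=\varepsilon/256$ and $L=\lceil\kappa\varepsilon^{-2}\ln N\rceil$, where $\kappa$ is a sufficiently large absolute constant.

Each cap has two families of weights, initially zero.

- Its *market* has a ticket $(u,d)$, of rate $d/(4N)$, for every vector $u$ and scale $d$.
- Its *panel* has an *expert* $(u,d,J)$ for every vector $u$, scale $d$, and assignment $J$ of intervals in $\{1,\dots,m\}$ to some of the players. We write $|J|$ for the number of these players.

> **SEARCH: the $i$th step of player $p$, with $g=g(p)$**
>
> (1) *Seed.* For every cap, add $N^{-\mathrm{dist}(u,g)}$ to each ticket $(u,d)$, and $N^{-\mathrm{dist}(u,g)-3|J|}$ to each expert $(u,d,J)$.
>
> (2) A ticket $(u,d)$ is live if $\mathrm{dist}(u,g)\le2d$ and it has been charged fewer than $L$ times in steps of $p$. Its advice is $1/(2d)$ on $u\triangle g$, and 0 elsewhere. Let $\mu_\lambda$ be the pooled advice of market $\lambda$, and put
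> $$S_\lambda=\{j:\mu_\lambda(j)+1/m\ge\lambda\}.$$
> An expert $(u,d,J)$ is *awake* if $\mathrm{dist}(u,g)\le2d$ and $J$ assigns to $p$ an interval containing $i$.
>
> (3) Choose a cap $\lambda$ uniformly. Probe object $j$ with probability $\frac12\min\{\lambda,\mu_\lambda(j)+1/m\}$. Post $g$ and $\lambda$ and, unless idle, $j$ and its grade $b$.
>
> (4) If $j\notin S_\lambda$ and $b\ne g_j$, run TRANSFER at $j$ in market $\lambda$, charging all live tickets.
>
> (5) If $j\in S_\lambda$, multiply the weight of each awake expert of panel $\lambda$ by $1+\eta(\bar\ell-\ell_u)$. Here $\ell_u$ indicates $u_j\ne b$, and $\bar\ell$ is its weighted average over these experts.

As before, the weight updates are replayed from the billboard for all players. The output changes only through the following test.

> **Algorithm APPROXIMATE.** Repeat:
>
> (1) Take $L$ SEARCH steps.
>
> (2) Choose one of these steps and a cap $\lambda$, uniformly and independently. Draw an expert $(u,d,J)$ that was awake in panel $\lambda$ at that step, in proportion to its weight after that step's seeding. Let $g'$ equal $u$ on that step's $S_\lambda$, and $g(p)$ elsewhere.
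>
> (3) Take $L$ *test* steps, each probing an independent uniform object of $g(p)\triangle g'$, or idling if this set is empty. If $g'$ is right in at least $(\frac12+\frac{\varepsilon}{768})L$ probes, set $g(p)\leftarrow g'$.

The draw in line (2) is part of the first test step. Seeding adds at most $I(1+1/N)^m(1+m^2N^{-3})^n\le eI$ weight per step to any market or panel. Line (5) of SEARCH preserves total weight. So each market and each panel always has total weight at most $eImn\le N^3$.

### 4.2 Analysis

Fix any vector $c$. For an honest player $p$ with current output $g$, put $D_p=\mathrm{dist}(c,v(p))$ and $\mathrm{err}=\mathrm{dist}(g,v(p))$. Call a step of $p$ *lagging* if it begins with $\mathrm{err}>(1+\varepsilon)D_p$.

A test *fails* if it adopts a vector that is right on at most half of $g\triangle g'$, or rejects one that is right on at least a $\frac12+\frac\varepsilon{384}$ fraction. By Hoeffding's inequality, each honest test fails with probability at most $N^{-5}$. Call an execution *clean* if no honest test fails. It is clean with probability at least $1-N^{-3}$, and then errors never increase.

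A *$d$-step* is a lagging SEARCH step with
$$\mathrm{err}>d/2,\qquad D_p\le d,\qquad \mathrm{dist}(c,g)\le2d.$$
Every lagging SEARCH step is a $d$-step for the scale satisfying $d/2<\mathrm{err}\le d$. In any $d$-step,
$$\mathrm{err}\le3d\qquad\text{and}\qquad \mathrm{err}-D_p\ge\varepsilon d/4.\tag{3}$$
Since errors never increase, clean executions have the following *closure property*: if a SEARCH step of $p$ has $\mathrm{dist}(c,g)\le2d$ and precedes a $d$-step of $p$, then it is itself a $d$-step.

For a given step, let $a_\lambda$ be the weighted average of $\mathrm{dist}_{S_\lambda}(u,v(p))$ over the awake experts of panel $\lambda$, after seeding. Call a $d$-step *promising* if, for some cap $\lambda$,
$$\mathrm{dist}_{S_\lambda}(g,v(p))-a_\lambda\ge\varepsilon d/16.$$

**Lemma 6.** *Fix $d$. Except with probability $N^{-5}$, a clean execution has $O(NIL/\varepsilon^2)$ promising $d$-steps.*

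**Proof:** Suppose line (2) of APPROXIMATE selects a promising $d$-step and a cap that witnesses this. The improvement $Y=\mathrm{err}-\mathrm{dist}(g',v(p))$ has mean at least $\varepsilon d/16$ and is at most $3d$. Hence $Y\ge\varepsilon d/32$ with probability at least $\varepsilon/96$. Call such a draw a *success*.

After a success, $\mathrm{dist}(g,g')\le6d$, so $g'$ is right on at least a $\frac12+\frac\varepsilon{384}$ fraction of $g\triangle g'$. In a clean execution it is adopted if the test finishes. By (3), each player has at most $96/\varepsilon+1$ successes.

All but at most $nL$ promising $d$-steps belong to search periods that are followed by a draw. Each of these steps contributes at least $\varepsilon/(96IL)$ to the conditional probability that the draw succeeds. The first inequality of (1), with $x=5\ln N$, gives the bound. ∎

Fix $d$, and number the $d$-steps of each player $1,2,\dots$. For a power of two $K\le m$, *block $K$* consists of the $d$-steps, over all players, whose numbers lie in $[K,2K)$. Let $W_K$ be its size, and let $k_K$ be the number of players in it. Then
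$$W_K\le nK,\qquad\text{and}\qquad W_{K/2}\ge k_KK/2\quad\text{for }K\ge2.\tag{4}$$

Fix a block with $K\ge LI$, and let $\lambda$ be the smallest cap that is at least $LI/(24dK)$. Call a step of the block *blind* if at least $\varepsilon d/8$ objects $j\notin S_\lambda$ satisfy $c_j=v(p)_j\ne g_j$. Whether a step is in the block, blind, or promising is determined before its coins are tossed.

**Lemma 7.** *Except with probability $2N^{-5}$, a clean execution has $O(NIL/\varepsilon)$ blind steps in the block.*

**Proof:** If $\lambda$ is the smallest of all caps, then $S_\lambda$ contains every object and no step is blind. Otherwise $\lambda<LI/(12dK)$. Consider the ticket $\tau=(c,d)$ in market $\lambda$.

We first show that $\tau$ stays live. By (3), a $d$-step causes a transfer in this market with probability at most $3d\lambda/(2I)<L/(8K)$. By (1), except with probability $nN^{-6}$, every honest player causes at most $L/2+6\ln N<L$ such transfers in its first $2K$ $d$-steps. By closure, any earlier step in which a player of the block charged $\tau$ is a $d$-step. So $\tau$ is live throughout the block.

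Let $Z_t$ be the reward factor of $\tau$ in the blind steps in which it is live, and put $Z_t=1$ elsewhere. At each object that witnesses blindness, a transfer in this market has probability $(\mu_\lambda(j)+1/m)/(2I)$. Moreover, $\beta(\tau)\xi_\tau(j)/2=1/(16N)\le1/m$. In these steps Lemma 1(b) therefore gives
$$\mathbb E_t[1-1/Z_t]\ge\frac{\varepsilon d}{256IN}.$$

Seeding in the first such step gives $\tau$ weight at least $N^{-2d}$. The ticket is charged at most $nL$ times in all, so
$$\sum_t\ln Z_t\le(2d+3)\ln N+dL/2=O(dL).$$
Lemma 2 with $x=5\ln N$ completes the proof. ∎

In the steps that are neither blind nor promising, $c$ predicts better than the panel. This cannot continue for long.

**Lemma 8.** *Let $U_K$ be the number of blind or promising steps in the block. Except with probability $N^{-5}$, a clean execution satisfies*
$$W_K\le(1+128/\varepsilon)U_K+O(NIL)+k_KK/4.$$

**Proof:** Put $Z_t=1+\eta(\bar\ell-\ell_c)$ if step $t$ is in the block and updates panel $\lambda$. Otherwise put $Z_t=1$. We have $z/(1+z)\ge z-2z^2$ for $z\ge-\frac12$, and $(\bar\ell-\ell_c)^2\le\bar\ell+\ell_c$. Each $j\in S_\lambda$ is probed under cap $\lambda$ with probability exactly $\lambda/(2I)$. Writing $f=\mathrm{dist}_{S_\lambda}(c,v(p))\le d$, we obtain, for every step of the block,
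$$\mathbb E_t[1-1/Z_t]\ge\frac{\eta\lambda}{2I}\Big[(1-2\eta)a_\lambda-(1+2\eta)f\Big].$$

The bracket is always at least $-2d$. If the step is not blind, (3) gives $\mathrm{dist}_{S_\lambda}(g,v(p))-f\ge\varepsilon d/8$. If it is also not promising, then $a_\lambda-f\ge\varepsilon d/16$, and the bracket equals
$$(1-2\eta)(a_\lambda-f)-4\eta f\ \ge\ \varepsilon d/64.$$

Let $J$ assign to each of the $k_K$ players the smallest interval of its own step numbers that contains its steps in the block. By closure, the expert $(c,d,J)$ is awake exactly in the steps of the block. Seeding in the first of them gives it weight at least $N^{-2d-3k_K}$. After that, its weight in panel $\lambda$ changes only through seeding and the factors $Z_t$. Hence
$$\sum_t\ln Z_t\le(2d+3k_K+3)\ln N.$$

The variables $Z_t$ were defined without reference to $J$, so no union bound over $J$ is needed. Lemma 2 with $x=5\ln N$ gives
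$$\frac{\eta\lambda d}{2I}\Big[\frac\varepsilon{64}(W_K-U_K)-2U_K\Big]\le(10d+3k_K)\ln N.$$
Equivalently,
$$W_K\le\Big(1+\frac{128}\varepsilon\Big)U_K+\frac{2^{15}I\ln N}{\varepsilon^2}\Big(\frac{10}\lambda+\frac{3k_K}{\lambda d}\Big).$$
Since $\lambda>1/(2m)$, the term containing $10/\lambda$ is $O(NIL)$. Since $\lambda d\ge LI/(24K)$, the last term is at most $72\cdot2^{15}k_KK/\kappa$, which is at most $k_KK/4$ for large $\kappa$. ∎

Summing over the blocks yields a guarantee relative to any fixed vector.

**Theorem 5.** *Fix $c\in\{0,1\}^m$ and $0<\varepsilon\le1$. Under Algorithm APPROXIMATE, with probability at least $1-N^{-2}$, no honest player's number of errors ever increases, and the honest players together take $O(\varepsilon^{-5}N\log^4N)$ steps that begin with*
$$\mathrm{dist}(g(p),v(p))>(1+\varepsilon)\,\mathrm{dist}(c,v(p)).$$

**Proof:** There are $I\le N$ scales, each with at most $I$ blocks. Except with probability $5N^{-3}\le N^{-2}$, the execution is clean and all the bounds of Lemmas 6–8 hold.

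Fix $d$, and let $W=\sum_KW_K$. By (4), blocks with $K<LI$ contribute at most $2nLI$. For the other blocks, apply Lemma 8, noting that $k_KK/4\le W_{K/2}/2$ by (4). Lemmas 6 and 7 bound the sum of their $U_K$ by $O(NIL/\varepsilon^2+NI^2L/\varepsilon)$. Therefore
$$W\le O(NI^2L/\varepsilon^3)+W/2.$$
Summing over the scales bounds the number of lagging SEARCH steps by
$$O(NI^3L/\varepsilon^3)=O(\varepsilon^{-5}N\log^4N).$$
Every test follows $L$ SEARCH steps with the same output, so test steps at most double this count. ∎

To obtain Theorem 2, apply Theorem 5 to the at most $n$ vectors $c=v(q)$ and take a union bound. For a set of honest players with pairwise distances at most $D$, use any one of its members as $q$.
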